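\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Atypicality in Gaussian Models: The Exact False Alarm Exponent at Every Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atypicality flags a piece of data when an alternative model describes it more briefly than the model of typical data does. Sabeti and H{\o}st-Madsen bounded the probability that this happens by chance, for a fixed Gaussian model with $k$ parameters and in the limit of large length $l$. We find the worst case of this probability at every length, uniformly in the dimension of the data. For $l>k$, the maximized log-likelihood ratio exceeds $t\ge k$ with probability at most $(\min\{t,l\}/k)^{(k-1)/2}e^{-(1-k/l)t}$, and this is attained. Both statements hold up to a factor that is exponential in $k$ when the degree of the model is bounded and $k/l$ stays away from one. No compactness, identifiability or eigenvalue condition is needed. As a consequence, multiplying the log-likelihood ratio by $1-k/l$ allows a search over exponentially many models, with up to $l/2$ parameters, under a false alarm bound of the same form as for a single unknown mean. No larger multiplier has this property.
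\end{abstract}

\section{Introduction}

Anyone who searches a large data set for something unusual will find something. A long recording has a vast number of segments, each can be tried against many explanations, and now and then pure noise will fit one of them well. To judge a discovery we need to know how often it would be made by accident. The segments of interest, such as transients, are often short, while the explanations can be elaborate, especially when many sensors are observed together. It is therefore not enough to understand long segments and simple models.

Atypicality \cite{HSW} bases such a search on codelength. Sabeti and H{\o}st-Madsen \cite{SH} carried it over to real-valued data by means of minimum description length (MDL). Their main performance result \cite[Theorem 2]{SH} is that a fixed Gaussian model with $k$ parameters flags a typical sequence of length $l$ with probability at most $l^{-(k+2)/2+o(1)}$. The proof enlarges the model to the family of all Gaussian distributions on $\R^M$. The error term consequently depends on $M$, and the argument gives nothing when $l\le M$. The same paper names short sequences, and a number of parameters that grows with $l$, as cases one would like to handle.

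This paper settles those cases. We show that the worst-case probability that the maximized log-likelihood ratio exceeds $t$ is
\[
\left(\frac{\min\{t,l\}}{k}\right)^{(k-1)/2}e^{-(1-k/l)t},
\]
up to a factor, given in Theorem \ref{main.thm}, that depends on neither $t$ nor $M$. Thus the exponent found in \cite{SH} holds uniformly over models of bounded degree if and only if $k=o(l)$. In general it has to be multiplied by $1-k/l$.

Likelihood ratios have a large literature. The limit distribution for a fixed model goes back to Wilks \cite{Wilks}; see \cite{Drton} for singular models and \cite{Woodroofe} for large deviations in smooth ones. Finite-sample bounds under entropy, moment or local quadratic conditions are given in \cite{WongShen,GS,Spokoiny}. The closest in method is that of Golubev and Spokoiny \cite{GS}, who let the Chernoff parameter vary over the model, chain locally, and add up the pieces. We follow that general plan. Their bound is expressed through an entropy and an integral that have to be evaluated for each model. For Gaussian models with known covariance, Mourtada \cite{Mourtada} characterizes the coding regret through metric complexity. The closest in aim is the work of Chardon, Pathak and Zhivotovskiy \cite{CPZ}, who determine worst-case quantiles in logistic regression up to constant factors. There the maximized likelihood ratio has a finite mean, so the tail is $O(e^{-t})$. With an unknown covariance this fails. To our knowledge the exponent $1-k/l$ has not been established before for general Gaussian models.

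\section{Atypicality}

We recall the setting of \cite{SH}, with codelengths in nats. Typical data $x_1,\ldots,x_l\in\R^M$ are iid with a known nondegenerate Gaussian pdf $\varphi$. The atypical model is a family of pdfs
\[
\cM=\{\cN(\mu(\theta),\Sigma(\theta)):\theta\in\Theta\},\qquad \Theta\subset\R^k,
\]
with every $\Sigma(\theta)$ positive definite. The two codelengths are
\[
L_t=-\sum_{n=1}^l\ln\varphi(x_n),\qquad
L_a=-\sup_{f\in\cM}\sum_{n=1}^l\ln f(x_n)+\frac{k+2}{2}\ln l+\tau,
\]
where $\tau\ge0$ is the cost of announcing an atypical subsequence. For a pdf $q$ put $r_q=\sum_{n=1}^l\ln(q(x_n)/\varphi(x_n))$, and let $r=\sup_{f\in\cM}r_f$. The supremum need not be attained.

\begin{defn}[\cite{HSW,SH}]
The sequence is \emph{atypical} if $L_a\le L_t$, that is, if
\begin{equation}
r\ge\tau+\frac{k+2}{2}\ln l.\label{crit.eq}
\end{equation}
It is \emph{intrinsically atypical} if this happens although it was drawn from $\varphi$. The probability of that event is $P_A(l)$.
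\end{defn}

In this notation, the result of \cite[Theorem 2]{SH} for a fixed model is\footnote{The display in \cite{SH} has $\limsup\le1$. Its Chernoff argument, and the use made of it, concern an upper bound on $P_A(l)$, which is (\ref{old.eq}).}
\begin{equation}
\liminf_{l\to\infty}\frac{\ln P_A(l)}{-\frac{k+2}{2}\ln l}\ge1.\label{old.eq}
\end{equation}

Below, probabilities of events about the data are taken under the typical model. The letters $C$ and $c$ denote positive numerical constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $D(\cdot\|\cdot)$ for relative entropy.

\section{Real-Valued Models}

\subsection{The Degree of a Model}

A bound that is uniform over models cannot depend on $k$ alone, since a space-filling curve packs any number of parameters into one. The following quantity accounts for this.

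\begin{defn}\label{degree.def}
A model with $k$ parameters has \emph{degree at most} $d$, where $d\ge1$, if the following holds for all $n\ge k$ and $1\le p\le(2M+8)^2$. For any polynomials $g_1,\ldots,g_n$ of degree at most $p$ in the entries of $(\mu,\Sigma)$, the number of bit strings $(1\{g_i>0\})_{i\le n}$ that occur on the model is at most
\begin{equation}
(8edpn/k)^k.\label{signs.eq}
\end{equation}
\end{defn}

The definition covers three situations.
\begin{enumerate}
\item \emph{Rational models.} Suppose the entries of $\mu(\theta)$ and $\Sigma(\theta)$ are ratios of polynomials of degree at most $d$, with a common denominator that is positive on $\Theta$. Then the model has degree at most $d$, whatever $M$ and $\Theta$ are. This follows from Warren's bound \cite{Warren}, in the form that $n\ge k$ polynomials of degree at most $b$ in $k$ variables have at most $(8ebn/k)^k$ sign patterns \cite{GJ}. For example, Toeplitz and other linear covariance structures have $d=1$, and the factor model $HH^T+\sigma^2I$ has $d=2$.
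\item \emph{Definable models.} If the parametrization is definable in an o-minimal expansion of the real field, the number of bit strings is $O(n^k)$ \cite[Theorem 1.1]{ADHMS}, so the degree is finite. This includes formulas built from arithmetic, exponentials, logarithms, and analytic functions restricted to compact boxes \cite{DM}.
\item \emph{Arbitrary models.} Every model is a subset of the full Gaussian family, which has $M(M+3)/2$ parameters and $d=1$.
\end{enumerate}

\subsection{Tilted Models}

We now prepare the tools for the upper bound; here $l>k$. After an affine change of variables, $\varphi$ is the standard normal pdf. We also append to each $x_n$ two coordinates that are standard normal and independent of everything else, both under $\varphi$ and under every $f\in\cM$. Neither step changes $r$. The new means and covariances are affine functions of the old ones, so (\ref{signs.eq}) remains available, with $M$ the original dimension.

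For a Gaussian pdf $q=\cN(m,S)$, where $S$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots$, define
\[
B(q)=\begin{bmatrix}S&m\\0&1\end{bmatrix},\qquad w(q)=\sqrt{\lambda_1\lambda_2}.
\]
A polynomial $h(x)$ of degree at most two can be written in the whitened variable $z=S^{-1/2}(x-m)$ as $\frac12z^THz+b^Tz+\text{const}$, with $H$ symmetric. Put
\[
|h|_q=(\|H\|^2+\|b\|^2)^{1/2},\qquad \Delta(q,q')=|\ln q'-\ln q|_q.
\]
The top rows of $B(q)^{-1}$ are $[S^{-1},-S^{-1}m]$, and therefore
\begin{equation}
|\ln q-\ln q'|_\varphi=\|B(q)^{-1}-B(q')^{-1}\|.\label{natural.eq}
\end{equation}

A Chernoff bound with parameter $s$ replaces $f\in\cM$ by the tilted pdf $f_s=f^s\varphi^{1-s}/Z_s$, where $Z_s$ is the normalizer. This is Gaussian for $0<s\le1$, and also for $s\le2$ if $\Delta(\varphi,f)\le\frac18$. Because of the appended coordinates, both $f$ and $f_s$ have $\lambda_2\le1$. We have
\begin{equation}
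\Delta(\varphi,f_s)=s\Delta(\varphi,f),\qquad r_{f_s}=sr_f-l\ln Z_s.\label{tilt.eq}
\end{equation}
Since $-\ln Z_s=sD(f_s\|f)+(1-s)D(f_s\|\varphi)$, for $0<s<1$ we get
\begin{equation}
r_f>t\quad\Longrightarrow\quad r_{f_s}>st+(1-s)lD(f_s\|\varphi).\label{chernoff.eq}
\end{equation}
We will use (\ref{chernoff.eq}) on separate pieces of the model, and need to know how many essentially different pdfs each piece contains.

\begin{defn}
A family of Gaussian pdfs has \emph{size at most} $N$ if, for every $0<\epsilon\le1$, it can be split into at most $N\epsilon^{-k}$ classes such that $\Delta(q,q')\le\epsilon\sqrt{k/l}$ whenever $q$ and $q'$ are in the same class.
\end{defn}

\begin{lem}\label{chain.lem}
Let $\cQ$ have size at most $N$, and suppose $\Delta(\varphi,q)\ge\delta$ for all $q\in\cQ$, where $0\le\delta\le1$. Then for every real $y$,
\[
P(r_q>y\text{ for some }q\in\cQ)\le\frac{C^kNe^{-y}}{1+\delta\sqrt{l/k}}.
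\]
\end{lem}

\begin{lem}\label{size.lem}
Let $\cM$ have $k$ parameters and degree at most $d$.
\begin{enumerate}
\item[(a)] For $0<\delta\le\frac18$ and $0<s\le2$, the family $\{f_s:f\in\cM,\ \Delta(\varphi,f)\le\delta\}$ has size at most $(2d)^{Ck}(1+\delta\sqrt{l/k})^k$.
\item[(b)] For $0<s<1$ and integers $i\ge1$, $j\ge0$, let $\cQ_{ij}$ consist of the pdfs $q=f_s$, $f\in\cM$, with
\[
i-1\le\|B(q)-I\|<i,\qquad e^{-j-1}<w(q)\le e^{-j}.
\]
Then $\cQ_{ij}$ has size at most $(2di/s)^{Ck}e^{jk}(l/k)^{k/2}$.
\item[(c)] Every Gaussian $q$ has $D(q\|\varphi)\ge\frac1{32}\min\{1,\Delta(\varphi,q)\}^2$, and every $q\in\cQ_{ij}$ has $D(q\|\varphi)\ge j+i/8-2$.
\end{enumerate}
\end{lem}

The lemmas are proved in Appendices \ref{chain.app}--\ref{size.app}. The exponent comes from (b) and (c): as the covariance approaches singularity, one nat of divergence buys at most a factor $e^k$ in size. Covering the covariances at the scale $\lambda_1$ would give only $e^{2k}$. The proof shows that the coarser scale $\sqrt{\lambda_1\lambda_2}$ is enough.

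\section{Minimum Description Length at Finite Length}

\subsection{A Single Model}

Two examples show what to expect. Let $M=k+1$ and $v(\theta)=(2\theta,\|\theta\|^2-1)/(\|\theta\|^2+1)$ for $\theta\in\R^k$, which runs through the unit sphere except for one point. The first example is a signal of known power from an unknown direction,
\begin{equation}
\mu(\theta)=\sqrt{2t/l}\;v(\theta),\qquad\Sigma(\theta)=I.\label{meanmodel.eq}
\end{equation}
With $\bar x$ the sample mean, $r=\sqrt{2tl}\,\|\bar x\|-t$. Using $\Gamma(\frac{k+1}2)\le k^{(k-1)/2}$,
\begin{equation}
P(r\ge t)=P(\chi^2_{k+1}\ge2t)=\int_t^\infty\frac{y^{(k-1)/2}e^{-y}}{\Gamma(\frac{k+1}2)}\,dy\ge\left(\frac tk\right)^{(k-1)/2}e^{-t}.\label{meantail.eq}
\end{equation}
The second is noise that is weak in an unknown direction,
\begin{equation}
\mu(\theta)=0,\qquad\Sigma(\theta)=I-(1-\sigma^2)v(\theta)v(\theta)^T,\label{covmodel.eq}
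\end{equation}
with $0<\sigma<1$ known. If $\xi$ is the smallest eigenvalue of $\sum_nx_nx_n^T$, then
\begin{equation}
r=-l\ln\sigma-\tfrac12(\sigma^{-2}-1)\xi.\label{covr.eq}
\end{equation}
For $l\le k$ we have $\xi=0$, so \emph{every} sequence is atypical once $\sigma$ is small. No nontrivial uniform bound exists at those lengths. For $l>k$, a hyperplane through the origin can be fitted to $k$ of the samples, and only the other $l-k$ have to fall near it by chance. This suggests the exponent $(l-k)/l$. Both examples are rational of degree at most $4$, and between them they describe the worst case.

\begin{thm}\label{main.thm}
There is a numerical constant $C$ with the following property. Let $l>k\ge1$ and $t\ge k$, and put
\[
\gamma=1-\frac kl,\qquad\Psi=\left(\frac{\min\{t,l\}}k\right)^{(k-1)/2}e^{-\gamma t}.
\]
\begin{enumerate}
\item Every Gaussian model with $k$ parameters and degree at most $d$, in any dimension $M$, satisfies
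\begin{equation}
P(r\ge t)\le(2d/\gamma)^{Ck}\,\Psi.\label{upper.eq}
\end{equation}
\item The model (\ref{meanmodel.eq}), or the model (\ref{covmodel.eq}) with a suitable $\sigma$, satisfies
\begin{equation}
P(r\ge t)\ge(\gamma/2)^{Ck}\,\Psi.\label{lower.eq}
\end{equation}
\end{enumerate}
Moreover, for each $k$ there is one fixed model with $k$ parameters and finite degree such that, for every $l>k$,
\begin{equation}
\lim_{t\to\infty}\frac{\ln P(r\ge t)}{-t}=1-\frac kl.\label{fixed.eq}
\end{equation}
\end{thm}

\begin{IEEEproof}
The calculations for (\ref{lower.eq}) and (\ref{fixed.eq}) are in Appendix \ref{lower.app}. We prove (\ref{upper.eq}). For $t\le8k$ its right side is at least one if $C$ is large. By continuity in $t$ it is then enough to bound $P(r>t)$ for $t\ge8k$.

The \emph{contribution} of a subset of $\cM$ is the probability that $r_f>t$ for some $f$ in it. We write $\lesssim$ for an inequality up to a factor $(2d/\gamma)^{Ck}$, and we sum series by $\sum y_n^k\le(\sum y_n)^k$. Let $u=\min\{t,l\}$ and $\delta_0=\frac18\sqrt{u/l}$. We split $\cM$ into three parts.

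\emph{Part 1: $\Delta(\varphi,f)\le\delta_0$.} Take $s=2$. Lemma \ref{quad.lem} in Appendix \ref{chain.app}, with $h=2\ln(f/\varphi)$ and $\E_\varphi h\le0$, gives $l\ln Z_2\le4l\delta_0^2=u/16$. By (\ref{tilt.eq}), $r_f>t$ implies $r_{f_2}>t+u/2$. By Lemmas \ref{chain.lem} and \ref{size.lem}(a) the contribution is
\[
\lesssim(u/k)^{k/2}e^{-u/2}e^{-t}\le e^{-t}\le\Psi.
\]

\emph{Part 2: $\delta_0<\Delta(\varphi,f)\le\frac18$.} This part is empty unless $t<l$. Take $s=1-4k/t\ge\frac12$. For $n\ge0$ consider the shell
\[
2^n\delta_0<\Delta(\varphi,f)\le\min\{2^{n+1}\delta_0,\tfrac18\}.
\]
On it $\Delta(\varphi,f_s)\ge2^{n-1}\delta_0$. By (\ref{chernoff.eq}) and Lemma \ref{size.lem}(c), $r_f>t$ implies $r_{f_s}>t-4k+ck4^n$. The tilted shell has size $\lesssim2^{nk}(t/k)^{k/2}$. Lemma \ref{chain.lem} with $\delta=\delta_0/2$ shows that the shells together contribute
\[
\lesssim(t/k)^{(k-1)/2}e^{-t}\sum_{n\ge0}\left(2^ne^{-c4^n}\right)^k\lesssim\Psi.
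\]

\emph{Part 3: $\Delta(\varphi,f)>\frac18$.} Write $s=1-a/l$. All choices of $a$ below give $\gamma/2\le s<1$. In this part $\Delta(\varphi,f_s)\ge s/8$. By (\ref{chernoff.eq}), Lemma \ref{size.lem}(b),(c), and Lemma \ref{chain.lem} with $\delta=s/8$, the pdfs with $f_s\in\cQ_{ij}$ contribute
\begin{equation}
\lesssim i^{Ck}(l/k)^{(k-1)/2}\exp\left(jk-st-a\max\{j+i/8-2,\ cs^2\}\right).\label{cell.eq}
\end{equation}

Suppose first that $t\le l$. Take $a=4kl/t$. Then $s\ge\frac12$, $st=t-4k$ and $a\ge2k+2kl/t$. The exponent in (\ref{cell.eq}) is thus at most $-t+8k-jk-ik/4-ckl/t$. Summing over $i$ and $j$ gives
\[
\lesssim(t/k)^{(k-1)/2}e^{-t}\,(l/t)^{(k-1)/2}e^{-ckl/t}\lesssim\Psi.
\]

Suppose next that $t>l$. We use the two values $a=k\pm\frac12$. Since $l-k\ge1$, both give $s\ge\gamma/2$. The exponent in (\ref{cell.eq}) is at most
\begin{equation}
-\gamma t\pm\tfrac12(t/l-j)-ik/16+4k.\label{twovalues.eq}
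\end{equation}
Tilting maps an eigenvalue $\lambda$ of the covariance to $\lambda/(s+(1-s)\lambda)$. This is increasing in $\lambda$ and lies in $[\lambda,\lambda/s]$ when $\lambda\le1$. Hence $w(f)\le w(f_s)\le w(f)/s$. For the pdfs with $w(f)\ge e^{-t/l}$ we use $a=k-\frac12$; then only $j\le t/l$ occur. For the others we use $a=k+\frac12$; then only $j>t/l-1-\ln(1/s)$ occur. In each case $\sum_je^{\pm(t/l-j)/2}\le Cs^{-1/2}$. Also $\sum_ii^{Ck}e^{-ik/16}\lesssim1$. By (\ref{cell.eq}) and (\ref{twovalues.eq}), the contribution is $\lesssim(l/k)^{(k-1)/2}e^{-\gamma t}=\Psi$.

Adding the three parts proves (\ref{upper.eq}).
\end{IEEEproof}

For a fixed model of finite degree, the theorem gives
\[
P_A(l)=O\left((\ln l)^{(k-1)/2}\,l^{-(k+2)/2}\right).
\]
For a completely arbitrary model we can apply it to the full Gaussian family at the same threshold, and only the power of $\ln l$ changes. So (\ref{old.eq}) is recovered in full generality. When the model may change with $l$, we obtain the following.

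\begin{cor}\label{exponent.cor}
Fix $d\ge4$ and $\tau\ge0$. Let $P_A^*(l,k)$ be the supremum of $P_A(l)$ over all dimensions $M$ and all models with $k$ parameters and degree at most $d$. As $l\to\infty$, uniformly in $1\le k<l$,
\[
\frac{\ln P_A^*(l,k)}{-\frac{k+2}2\ln l}=1-\frac kl+O\left(\frac{\ln\ln l}{\ln l}\right).
\]
\end{cor}

\begin{IEEEproof}
Put $t=\tau+\frac{k+2}2\ln l$. For $l\ge8$ we have $1\le\min\{t,l\}/k\le\tau+\frac32\ln l$. If $\gamma\ge1/\ln l$, then (\ref{upper.eq}) and (\ref{lower.eq}) give $\ln P_A^*(l,k)=-\gamma t+O(k\ln\ln l)$. If $\gamma<1/\ln l$, apply (\ref{lower.eq}) with the same $t$ and with $k'=\lfloor l-l/\ln l\rfloor\le k$ in place of $k$. A rational model in $k'$ parameters is also one in $k$ parameters. Hence $0\le-\ln P_A^*(l,k)=O(k\ln\ln l)$, which is the claim in this range.
\end{IEEEproof}

\subsection{Many Models}

In practice a sequence is tried against many models and is flagged if one of them meets the criterion. For a fixed finite list, \cite[Corollary 3]{SH} gives $P_A(l)\le l^{-3/2+o(1)}$. One would also like $P_A(l)$ to fall as $e^{-\tau}$, since $\tau$ is meant to be the negative logarithm of a frequency. By (\ref{fixed.eq}), the criterion (\ref{crit.eq}) does not guarantee this. We therefore consider the modified criterion
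\begin{equation}
\left(1-\frac kl\right)r\ge\tau+\frac{k+2}2\ln l,\label{modified.eq}
\end{equation}
which charges a fraction $k/l$ of the data at the typical codelength. It has the form of a Bartlett correction \cite{Bartlett}, with the factor chosen for the tail of $r$ instead of its mean.

\begin{cor}\label{many.cor}
Suppose that for each $k\ge1$ we have at most $b^k$ models with $k$ parameters, all of degree at most $d$. A sequence of length $l$ is tried against all those with $k\le l/2$. There is a constant $K$, depending only on $b$ and $d$, such that for all $M$, all $l\ge2$ and all $\tau\ge0$,
\begin{align*}
P_A(l)&\le Kl^{-3/2}&&\text{under (\ref{crit.eq})},\\
P_A(l)&\le Kl^{-3/2}e^{-\tau}&&\text{under (\ref{modified.eq})}.
\end{align*}
The second statement becomes false if the multiplier $1-k/l$ is increased for even one pair with $k\le l/2$.
\end{cor}

\begin{IEEEproof}
Here $\gamma\ge\frac12$, so $P(r\ge t)\le(4d)^{Ck}(l/k)^{(k-1)/2}e^{-\gamma t}$. This also holds for $t<k$, where the right side exceeds one. Under (\ref{modified.eq}) the union bound gives
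\[
P_A(l)\le l^{-3/2}e^{-\tau}\sum_{k\ge1}b^k(4d)^{Ck}k^{-(k-1)/2},
\]
and the series converges.

Under (\ref{crit.eq}) we may assume that $\tau=0$ and that $l$ is large. Each model with $k=1$ contributes at most $2(4d)^Cl^{-3/2}$. For $2\le k\le l/2$ we have $\gamma\frac{k+2}2\ge\frac32+\frac k8$. For $k\ge8$ this follows from $\gamma\ge\frac12$, and for $k<8$ from $\gamma\to1$. By (\ref{upper.eq}) these models contribute at most
\[
l^{-3/2}\sum_{k\ge2}\left(b(4d)^C\sqrt{2\ln l}\;l^{-1/8}\right)^k=o(l^{-3/2}).
\]

Finally, with a multiplier $\gamma'>\gamma$, the model in (\ref{fixed.eq}) has $P_A(l)=e^{-(\gamma/\gamma'+o(1))\tau}$ as $\tau\to\infty$.
\end{IEEEproof}

A constant times $l^{-3/2}e^{-\tau}$ is the bound obtained in \cite{SH} for a single unknown scalar mean. With the criterion (\ref{modified.eq}) it holds for the whole collection, on short sequences as well as long ones, and for any number of sensors.

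\section{Conclusion}

We have determined the worst-case probability of intrinsic atypicality for Gaussian models at finite length. The exponent is $1-k/l$, the polynomial factor has power $(k-1)/2$, and the dimension of the data plays no role. The upper and lower bounds differ by a factor $(2d/\gamma)^{O(k)}$. We have not optimized the numerical constant, so the result gives the correct form of a threshold but not a tight numerical value for it. The best dependence on $d$ and $\gamma$ in this factor remains open, as does the extension to models with memory, such as linear prediction.

\appendices

\section{Chaining}\label{chain.app}

We first record how $|\cdot|_q$ depends on $q$. In the whitened variable of $q$, let $\tilde q=\cN(\tilde m,\tilde S)$ and $g=\frac12z^TGz+a^Tz+\text{const}$. Substituting $z=\tilde m+\tilde S^{1/2}z'$ gives
\begin{equation}
|g|_{\tilde q}^2=\|\tilde S^{1/2}G\tilde S^{1/2}\|^2+\|\tilde S^{1/2}(a+G\tilde m)\|^2.\label{change.eq}
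\end{equation}
The choice of whitening is immaterial, because two choices differ by an orthogonal map.

\begin{lem}\label{quad.lem}
If $|h|_q\le\frac14$, then $\tilde q=qe^h/\E_qe^h$ is Gaussian, $\ln\E_qe^h\le\E_qh+|h|_q^2$, and $\frac12|g|_q\le|g|_{\tilde q}\le2|g|_q$ for every polynomial $g$ of degree at most two.
\end{lem}

\begin{IEEEproof}
Completing the square gives $\tilde S=(I-H)^{-1}$, $\tilde m=\tilde Sb$ and
\[
\ln\E_qe^h-\E_qh=\tfrac12\left(-\ln\det(I-H)-\operatorname{tr}H+b^T\tilde Sb\right).
\]
The eigenvalues of $\tilde S$ lie in $[\frac45,\frac43]$, and $-\ln(1-y)-y\le y^2$ for $|y|\le\frac14$. This proves the first inequality. Since $\|\tilde m\|\le\frac13$, the map $(G,a)\mapsto(G,a+G\tilde m)$ and its inverse have norm at most $\frac43$. The other inequalities now follow from (\ref{change.eq}).
\end{IEEEproof}

Next we show that for a single Gaussian $q\ne\varphi$ and all real $y$,
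\begin{equation}
P(r_q>y)\le e^{-y}\min\left\{1,\frac{C}{\sqrt l\,\min\{1,\Delta(q,\varphi)\}}\right\}.\label{single.eq}
\end{equation}
The argument is that of \cite[Lemma 47]{PPV}. A change of measure gives $P(r_q>y)=\E_q[e^{-r_q}1\{r_q>y\}]\le e^{-y}$, which also holds for $q=\varphi$. Under $q$, the variable $r_q$ is a sum of $l$ iid copies of $h=\ln(q/\varphi)$. The variance of $h$ is $V=\frac12\|H\|^2+\|b\|^2\ge\frac12\Delta(q,\varphi)^2$. Its fourth cumulant is $3\operatorname{tr}H^4+12b^TH^2b\le12V^2$, so its third absolute central moment is at most $CV^{3/2}$. By the Berry--Esseen theorem, $r_q$ falls in any given unit interval with $q$-probability at most $C/\sqrt{lV}+C/\sqrt l$. Summing over the intervals $(y+n,y+n+1]$, $n\ge0$, with weights $e^{-y-n}$ proves (\ref{single.eq}).

\begin{IEEEproof}[Proof of Lemma \ref{chain.lem}]
We use chaining in its convex hull form; see \cite{Talagrand}. The event is a union of open sets, hence a countable such union, so we may assume $\cQ$ is finite. Let $\rho=\frac1{16}\sqrt{k/l}$. For each $n\ge0$ split $\cQ$ into at most $N2^{(n+4)k}$ classes within which $\Delta\le\rho2^{-n}$, and choose a representative of each class. For large $n$ the classes are singletons.

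Given $q\in\cQ$, set $q_n=q$ for large $n$. Going downwards, let $q_{n-1}$ be the representative of the class at level $n-1$ that contains $q_n$. Thus $q_n$ determines $q_0,\ldots,q_{n-1}$. Put $h_n=\ln q_n-\ln q_{n-1}$. We claim that $|h_n|_{q_0}\le4\rho2^{-n}$. Indeed, if this holds for all smaller indices, then $\Delta(q_0,q_{n-1})\le4\rho\le\frac14$, and Lemma \ref{quad.lem} gives $|h_n|_{q_0}\le2|h_n|_{q_{n-1}}\le4\rho2^{-n}$.

For $n\ge1$ let $\tilde q_n$ be the Gaussian pdf proportional to $q_0\exp(2^nh_n)$. By Lemma \ref{quad.lem},
\[
\ln\tilde q_n\ge\ln q_0+2^n(h_n-\E_{q_0}h_n)-16\rho^2.
\]
We have $\sum_nh_n=\ln(q/q_0)$, and this has nonpositive mean under $q_0$. Hence $\sum_{n\ge1}2^{-n}\ln\tilde q_n\ge\ln q-16\rho^2$, and so
\[
r_q\le\sum_{n\ge1}2^{-n}r_{\tilde q_n}+k.
\]
Since $\sum_{n\ge1}2^{-n}(n-3)=-1$, the event $r_q>y$ implies $r_{\tilde q_n}>y+k(n-3)$ for some $n$.

Suppose that $\delta\ge32\rho$. Lemma \ref{quad.lem} gives $\Delta(q_0,\varphi)\ge\min\{\frac14,\frac12\Delta(\varphi,q_0)\}\ge\delta/4$. Then $|\ln\tilde q_n-\ln\varphi|_{q_0}\ge\delta/4-4\rho\ge\delta/8$, and $\Delta(\tilde q_n,\varphi)\ge\delta/16$ by the same lemma. By (\ref{single.eq}),
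\[
P(r_{\tilde q_n}>y')\le\frac{Ce^{-y'}}{1+\delta\sqrt{l/k}}\quad\text{for all }y'.
\]
If $\delta<32\rho$ this holds as well, because the denominator is less than $3$. There are at most $N2^{(n+4)k}$ possibilities for $\tilde q_n$, and $\sum_{n\ge1}2^{(n+4)k}e^{-k(n-3)}\le C^k$. The union bound completes the proof.
\end{IEEEproof}

\section{Packing Numbers}\label{pack.app}

In this appendix $\cM$ has $k$ parameters and degree at most $d$, and $R>0$, $0<\epsilon\le1$. A set is $\eta$-separated if its points have mutual distances at least $\eta$. If all $\eta$-separated subsets of a set have at most $N$ points, the set splits into at most $N$ classes of diameter at most $2\eta$.

The covering bounds for algebraic sets in \cite{ZK} depend on the ambient dimension. To avoid that dependence we apply Haussler's packing argument \cite{Haussler} to random hyperplanes.

\begin{lem}\label{pack.lem}
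Let $\Phi=\Phi_1/\Phi_0$, where the vector $\Phi_1$ and the scalar $\Phi_0$ are polynomials of degree at most $p$ in the entries of $(\mu,\Sigma)$, and $1\le p\le(2M+8)^2$. Any $\epsilon R$-separated subset $T$ of $\{\Phi(f):f\in\cM,\ \Phi_0(f)>0,\ \|\Phi(f)\|\le R\}$ has at most $(2dp)^{Ck}\epsilon^{-k}$ points.
\end{lem}

\begin{IEEEproof}
Scale so that $R=1$. For a standard normal vector $(a,a_0)$, assign to $y\in T$ the bit $1\{a^Ty+a_0>0\}$. Two points $y,y'$ get different bits with probability $\alpha/\pi$, where $\alpha$ is the angle between $(y,1)$ and $(y',1)$. As $\sin\alpha\ge\|y-y'\|/2$, this probability is at least $\eta=\epsilon/(2\pi)$.

Each bit records whether the polynomial $a^T\Phi_1+a_0\Phi_0$ is positive. By (\ref{signs.eq}), any $n\ge k$ bits split $T$ into at most $K_n=(8edpn/k)^k$ classes. Since $2^n\le K_n$ forces $n\le Ck\ln(2dp)$, the set of bit strings has VC dimension at most $v=Ck\ln(2dp)$, and we take $v\ge k$.

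Haussler \cite{Haussler} proved that a random bit string $(b_i)$ with values in a set of VC dimension at most $v$ satisfies
\[
\sum_i\E\operatorname{Var}(b_i\mid b_j,\ j\ne i)\le v.
\]
Apply this to a uniform point of $T$ and $n+1$ independent hyperplanes, and average over the hyperplanes. The $n+1$ terms are then equal. On a class $T'$ formed by the first $n$ bits, the variance of the last bit is half the probability that two independent uniform points of $T'$ get different bits. Its average over the last hyperplane is at least $\frac\eta2(1-1/|T'|)$. Therefore
\[
(n+1)\frac\eta2\left(1-\frac{K_n}{|T|}\right)\le v.
\]
With $n=\lceil4v/\eta\rceil$ we get $|T|\le2K_n\le(2dp)^{Ck}\epsilon^{-k}$.
\end{IEEEproof}

Tilting involves a matrix inverse, whose degree grows with $M$. The next lemma removes this dependence too.

\begin{lem}\label{inverse.lem}
Let $A=A(f)$ be an invertible matrix of order $M+3$ whose entries are affine functions of $(\mu,\Sigma)$. Any $\epsilon R$-separated subset of $\{A(f)^{-1}:f\in\cM,\ \|A(f)^{-1}-I\|\le R\}$ has at most $(d(2+R))^{Ck}\epsilon^{-k}$ points.
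\end{lem}

\begin{IEEEproof}
Choose one $f$ for each point, and call this finite set $T$. Primes refer to a second element of $T$. If $R\le\frac12$, then $\|A-I\|\le2R$ and $\|A^{-1}-A'^{-1}\|\le\frac94\|A-A'\|$, so Lemma \ref{pack.lem} applies to $\Phi=A-I$. Assume $R>\frac12$, and let $m=\lceil4R^2\rceil\ge2$ and $E=A-I$.

\emph{Step 1: splitting off a matrix of low rank.} By the singular value decomposition, $A^{-1}-I=X_1+X_2$ with $\operatorname{rank}X_1\le m$, $\|X_2\|_\op\le\frac12$ and $\|X_2\|\le R$. The matrix $A-(I+X_2)^{-1}=-AX_1(I+X_2)^{-1}$ has rank at most $m$, and $\|(I+X_2)^{-1}-I\|\le2R$. So $E$ is within distance $2R$ of a matrix of rank at most $m$.

At the cost of a factor $2m+1$ in $|T|$, assume that $j=\min\{2m,\operatorname{rank}E\}$ is constant on $T$. If $j=0$ there is only one point, so let $j\ge1$. Let $G$ be a standard Gaussian matrix with $j$ columns, the same for all of $T$. Almost surely $Y=EG$ has full column rank, and we put
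\[
L=Y(Y^TY)^{-1}Y^TE,\qquad F=E-L.
\]
If $\operatorname{rank}E\le2m$, then $F=0$ almost surely. Otherwise $j=2m$, and \cite[Theorem 10.5]{HMT} states that $\E\|F\|$ is at most $(1+\frac m{m-1})^{1/2}$ times the distance from $E$ to the matrices of rank at most $m$. In both cases $\E\|F\|\le4R$. By Markov's inequality we can fix $G$ so that, on at least half of $T$, the matrix $Y$ has full column rank and $\|F\|\le8R$. Keep only those points.

\emph{Step 2: bounded coordinates of low degree.} The matrix $L$ may be large, so we replace it by the orthogonal projector onto its graph,
\[
\Pi=U(I+L^TL)^{-1}U^T,\qquad U=\begin{bmatrix}I\\L\end{bmatrix}.
\]
Let $\Pi_0$ be the projector for $L=0$. The difference $\Pi-\Pi_0$ has operator norm at most one and vanishes on $\ker L\times\ker L^T$, which has codimension at most $2j$. Hence $\|\Pi-\Pi_0\|\le\sqrt{2j}$, and $\Phi=(F,\Pi-\Pi_0)$ has norm at most $CR$.

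The entries of $L$ are ratios of polynomials of degree at most $2j+1$ in $(\mu,\Sigma)$, with denominator $\det(Y^TY)>0$. The determinant and the cofactors of $I+L^TL$ are signed sums of minors of $L^TL$, and the minors of order greater than $j$ vanish. So on $T$ they agree with fixed polynomials of degree at most $2j$ in $L$. Clearing denominators with $\det(Y^TY)^{2j+2}$ shows that, on $T$, the map $\Phi$ has the form required in Lemma \ref{pack.lem} with $p=(2j+2)^2$. This $p$ is at most $CR^4$, and also at most $(2M+8)^2$.

\emph{Step 3: these coordinates control the inverse.} Let $W=[L,\,-I]$. Then $W\Pi=0$ and $\Pi'U'=U'$, so $L-L'=WU'=W(\Pi'-\Pi)U'$. Consequently
\[
A'^{-1}-A^{-1}=A^{-1}(F-F')A'^{-1}+(A^{-1}W)(\Pi'-\Pi)(U'A'^{-1}).
\]
We have $\|A^{-1}\|_\op\le1+R$, and
\[
A^{-1}L=I-A^{-1}(I+F),\qquad L'A'^{-1}=I-(I+F')A'^{-1}.
\]
Thus $A^{-1}W$ and $U'A'^{-1}$ have operator norm at most $CR^2$, and $\|A^{-1}-A'^{-1}\|\le CR^4\|\Phi-\Phi'\|$. The values of $\Phi$ on $T$ are therefore $c\epsilon R^{-3}$-separated. Lemma \ref{pack.lem} gives the claim.
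\end{IEEEproof}

\section{Size of the Tilted Model}\label{size.app}

\begin{IEEEproof}[Proof of Lemma \ref{size.lem}(a)]
Apply Lemma \ref{inverse.lem} with $A=B(f)$ and $R=\delta+\sqrt{k/l}\le2$. By (\ref{natural.eq}), the pdfs in question split into at most $(2d)^{Ck}(1+\delta\sqrt{l/k})^k\epsilon^{-k}$ classes within which $|\ln f-\ln f'|_\varphi\le\frac\epsilon4\sqrt{k/l}$. Since $\Delta(\varphi,f_s)\le\frac14$, Lemma \ref{quad.lem} gives $\Delta(f_s,f_s')\le2s|\ln f-\ln f'|_\varphi\le\epsilon\sqrt{k/l}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{size.lem}(b)]
\emph{Step 1: a partition at the scale $w$.} Let $q=f_s$ and $A=sI+(1-s)B(f)$. From $B(q)^{-1}=sB(f)^{-1}+(1-s)I$ we obtain
\[
B(q)-I=\frac s{1-s}(I-A^{-1}).
\]
Apply Lemma \ref{inverse.lem} with $R=(1-s)i/s$ and $\epsilon=e^{-j-1}/(60i)$. It splits $\cQ_{ij}$ into at most $(2di/s)^{Ck}e^{jk}$ groups within which $\|B(q)-B(q')\|\le e^{-j-1}/30$.

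\emph{Step 2: the pdfs in a group are comparable.} Fix a group and a member $q_0=\cN(m_0,S_0)$. Rotate so that $S_0=\operatorname{diag}(\lambda_1,\lambda_2,\ldots)$ in increasing order, and let $w_0=\sqrt{\lambda_1\lambda_2}\le\lambda_2\le1$. Any member $q=\cN(m,S)$ has $\|S-S_0\|\le w_0/30$ and $\|m-m_0\|\le w_0/30$. In the whitened variable of $q_0$ it becomes $\cN(\tilde m,\tilde S)$, where $\|\tilde m\|\le\frac1{30}$ and
\[
\tilde S=J+X,\qquad J=\operatorname{diag}(\beta,1,\ldots,1),\qquad\beta=S_{11}/\lambda_1,\qquad\|X\|\le\tfrac1{30}.
\]
The bound on $X$ holds because $\sqrt{\lambda_a\lambda_b}\ge w_0$ for every pair $(a,b)\ne(1,1)$. It remains to control the single number $\beta$.

By Weyl's inequality $|\lambda_2(S)-\lambda_2|\le\lambda_2/30$. Also $w(q)/w_0\in[e^{-1},e]$. Together these give $\lambda_1(S)/\lambda_1\in[\frac18,8]$. In particular $\beta\ge\frac18$, so $\tilde S\succeq J/2$. Undoing the whitening,
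\[
8\lambda_1\ge\lambda_1(S)\ge\tfrac12\min\{\beta\lambda_1,\lambda_2\}.
\]
So either $\beta\le16$ or $\lambda_2\le16\lambda_1$. In the latter case $\beta\le1+w_0/(30\lambda_1)<2$. We conclude that $\tilde S\succeq I/16$ and $\|\tilde S-I\|\le16$. Now $\Delta(q_0,q)^2=\|\tilde S^{-1}-I\|^2+\|\tilde S^{-1}\tilde m\|^2$. This and (\ref{change.eq}) give
\begin{equation}
\Delta(q_0,q)\le C,\qquad|g|_q\le C|g|_{q_0}\label{compare.eq}
\end{equation}
for all $g$ of degree at most two.

\emph{Step 3: refining a group.} Up to an additive constant,
\[
s(\ln f-\ln q_0)=(\ln q-\ln q_0)+(1-s)(\ln q_0-\ln\varphi).
\]
Moreover $\Delta(q_0,\varphi)^2=\|S_0-I\|^2+m_0^TS_0m_0\le i^2(1+i)$. With (\ref{compare.eq}) this yields $\Delta(q_0,f)\le Ci^2/s$ whenever $f_s$ is in the group.

Now let $A(f)$ be the matrix $B$ of $f$ computed in the whitened variable of $q_0$. It is affine in $(\mu,\Sigma)$. By (\ref{natural.eq}) in that variable,
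\[
\|A(f)^{-1}-I\|=\Delta(q_0,f),\qquad\|A(f)^{-1}-A(f')^{-1}\|=|\ln f-\ln f'|_{q_0}.
\]
For any $0<\epsilon\le1$, Lemma \ref{inverse.lem} with $R=Ci^2/s$ splits the group into at most $(2di/s)^{Ck}(l/k)^{k/2}\epsilon^{-k}$ classes within which $|\ln f-\ln f'|_{q_0}\le c\epsilon\sqrt{k/l}$. For $c$ small enough, (\ref{compare.eq}) gives $\Delta(f_s,f_s')\le\epsilon\sqrt{k/l}$ within each class. Multiplying by the number of groups proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{size.lem}(c)]
For $q=\cN(m,S)$,
\[
2D(q\|\varphi)=\|m\|^2+\sum_a(\lambda_a-1-\ln\lambda_a).
\]
Let $y$ be the vector with entries $\|m\|$ and $\lambda_a-1$, so that $\|y\|=\|B(q)-I\|$. Each term above is at least $\frac14y_a^2/\max\{1,|y_a|\}$, where $y_a$ is the corresponding entry. The terms belonging to any subvector $y'$ therefore sum to at least $\frac14\min\{\|y'\|^2,\|y'\|\}$.

If $\|y\|\le\frac12$, then $\Delta(\varphi,q)=\|B(q)^{-1}-I\|\le2\|y\|$. So always $\|y\|\ge\frac12\min\{1,\Delta(\varphi,q)\}$, and taking $y'=y$ gives the first claim.

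For $q\in\cQ_{ij}$, the terms for $\lambda_1$ and $\lambda_2$ sum to at least $-2\ln w(q)-2\ge2j-2$. These two eigenvalues lie in $(0,1]$, so the remaining entries have norm at least $i-1-\sqrt2$. Hence $2D(q\|\varphi)\ge2j-2+\frac14(i-2-\sqrt2)$, which implies the second claim.
\end{IEEEproof}

\section{Lower Bounds}\label{lower.app}

\begin{IEEEproof}[Proof of (\ref{lower.eq})]
If $e^{-2t/l}\ge\gamma/32$, then $e^{-t}\ge(\gamma/32)^{k/2}e^{-\gamma t}$, and (\ref{meantail.eq}) proves the claim. Otherwise we use (\ref{covmodel.eq}). Let $\nu=l-k$ and choose $\sigma\in(0,1)$ so that
\[
t=-l\ln\sigma-\tfrac\nu2(1-\sigma^2).
\]
Then $\sigma\le e^{-t/l}$, so $\sigma^2\le\gamma/32$. By (\ref{covr.eq}), $r\ge t$ exactly when $\xi\le\nu\sigma^2$.

For $n\ge m$, the decreasingly ordered eigenvalues of a Wishart matrix $\mathcal W_m(I,n)$ have the pdf \cite{Muirhead}
\[
\frac{\pi^{m/2}2^{-mn/2}}{\prod_{a=1}^m\Gamma(\frac a2)\Gamma(\frac{n-a+1}2)}\prod_a\zeta_a^{(n-m-1)/2}e^{-\zeta_a/2}\prod_{a<b}(\zeta_a-\zeta_b).
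\]
As in \cite{CD}, take $(m,n)=(k+1,l)$, integrate out the $k$ largest eigenvalues, and compare with the formula for $(m,n)=(k,l+1)$. The pdf of $\xi$ at $y$ is then
\begin{equation}
\kappa\,p_\nu(y)\,\E\prod_{a=1}^k\left(1-\frac y{\zeta_a}\right)_+,\qquad
\kappa=\frac{\sqrt\pi\,\Gamma(\frac{l+1}2)}{\Gamma(\frac{k+1}2)\Gamma(\frac{\nu+1}2)},\label{xi.eq}
\end{equation}
where $p_\nu$ is the $\chi^2_\nu$ pdf and the $\zeta_a$ are the eigenvalues of $\mathcal W_k(I,l+1)$. We bound the three factors in turn.

First, $\Gamma(y+\frac12)/\Gamma(y)\ge\sqrt{y-\frac12}$ for $y\ge1$, by log-convexity. Together with $\Gamma(\frac{k+1}2)\le k^{k/2}$ this gives $\kappa\ge(\nu/(2k))^{k/2}$.

Second, by Stirling's formula and the choice of $\sigma$,
\[
\int_0^{\nu\sigma^2}p_\nu(y)\,dy\ge\frac{(\nu\sigma^2/2)^{\nu/2}e^{-\nu\sigma^2/2}}{\Gamma(\frac\nu2+1)}\ge\frac c{\sqrt\nu}\,\sigma^{-k}e^{-t}\ge\frac c{\sqrt l}\,e^{-\gamma t}.
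\]

Third, $P(\min_a\sqrt{\zeta_a}\le\sqrt{l+1}-\sqrt k-z)\le e^{-z^2/2}$ for $z>0$ \cite[Theorem II.13]{DS}. We have $\sqrt{l+1}-\sqrt k\ge\gamma\sqrt l/2$. Taking $z=\gamma\sqrt l/4$ shows that, with probability at least $c\gamma^2$, all $\zeta_a\ge\gamma^2l/16\ge2\nu\sigma^2$. So for $y\le\nu\sigma^2$ the expectation in (\ref{xi.eq}) is at least $c\gamma^22^{-k}$.

Multiplying the three bounds,
\[
P(r\ge t)\ge c\gamma^22^{-k}\left(\frac{\gamma l}{2k}\right)^{k/2}l^{-1/2}e^{-\gamma t}\ge(\gamma/2)^{Ck}\left(\frac lk\right)^{(k-1)/2}e^{-\gamma t},
\]
which proves (\ref{lower.eq}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{fixed.eq})]
In (\ref{covmodel.eq}) replace the constant $\sigma$ by $\sigma(\theta)=\exp(-\|\theta\|^2)$. This model is definable, so it has finite degree, and (\ref{upper.eq}) gives $P(r\ge t)=O(e^{-\gamma t})$ for fixed $k$ and $l$.

For the reverse bound, a unit eigenvector for $\xi$, with a random sign, is uniform on the sphere and independent of $\xi$. Write it as $v(\theta^*)$. Then $\theta^*$ has a pdf proportional to $(1+\|\theta\|^2)^{-k}$. Let $b=(t+1)/l$. If $b\le\|\theta^*\|^2\le b+1$ and $\xi\le e^{-2b-2}$, evaluating the likelihood at $\theta^*$ gives $r\ge lb-\frac12\ge t$. For large $t$ the first event has probability at least a fixed negative power of $t$. By (\ref{xi.eq}), the second has probability asymptotic to a positive constant times $e^{-\nu b}$, and hence to a positive constant times $e^{-\gamma t}$. Thus $\ln P(r\ge t)\ge-\gamma t-O(\ln t)$.
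\end{IEEEproof}

\end{document}
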